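# THE SUMMATION METHODS THAT ADMIT OPTIMAL POLICIES IN DISCRETE DYNAMIC PROGRAMMING WITH NO DISCOUNTING

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Denardo and Miller proved that a Markov decision problem with finitely many states and decisions has a stationary optimal policy when finite-horizon returns are compared through their Cesàro means. We ask what could take the place of Cesàro means. The methods considered are averages over a sequence of random horizons that have finite means and tend to infinity in probability. Among these we determine the methods for which every finite problem has an optimal policy, those for which it has one with finite memory, and those for which it has a stationary one. The three classes are distinct. As one consequence, every finite problem has a policy that catches up with all others along the horizons $t_1<t_2<\cdots$ if and only if $t_n$ is eventually constant modulo each positive integer.

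## 1. Introduction

A *model* has $N$ states and a finite set of decisions in each. Decision $d$ in state $i$ earns a real return $r(i,d)$ and leads to state $j$ with probability $p(j:i,d)$. Epochs are numbered $0,1,\dots$, and $X_t$ is the state at epoch $t$. Let $V(t,\Delta)$ be the vector, indexed by the initial state, of the expected sum of the first $t$ returns under policy $\Delta$.

Policies may randomize and may use the whole history. We reserve the word *Markov* for a sequence of non-randomized decision rules. Such a policy is *periodic* or *stationary* if the sequence is periodic or constant. A policy has *finite memory* if some finite-valued auxiliary variable, taken together with the state, determines the law of the current decision and forms a time-homogeneous Markov chain. Periodic policies and randomized stationary policies have finite memory.

A *method* is a sequence $A=(a_n)$ of probability distributions on the epochs, each with finite mean, such that $a_n(t)\to0$ for each $t$. Call $\Pi$ *$A$-optimal* if, for every policy $\Delta$ and in every coordinate,

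$$\liminf_{n\to\infty}\ \sum_t a_n(t)\,[V(t,\Pi)-V(t,\Delta)]\ \ge\ 0. \tag{1}$$

When $a_n$ is the unit mass at $n$, this is the catching-up criterion, under which optimal policies need not exist. When $a_n$ is uniform on $\{1,\dots,n\}$, it is the criterion of Veinott [14], under which Denardo and Miller [4] showed that they always do. Our question is which methods share this property.

An example shows one obstruction. Let $a_n$ be the unit mass at $t_n$. Take the integers modulo $m\ge2$ as states, start at $0$, and allow the controller either to advance one step or to wait. Entering state $0$ earns $1$, leaving it costs $1$, and waiting costs $1/(2m)$. A few initial waits secure $V(t)\ge\frac12+\frac1{2m}$ for all large $t$ in any one residue class. Under an $A$-optimal policy, therefore, the total number $Z$ of waits has finite mean, and $\Pr(Z\equiv j\bmod m)>\frac12$ for every residue $j$ that $t_n$ takes infinitely often. There can be only one such residue. Corollary 1 will show that, for non-random horizons, this is the only obstruction.

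We recall some notation from Blackwell [2]. For a stationary policy $\delta$ with transition matrix $P$ and return vector $r$, let $P^*$ be the Cesàro limit of the powers of $P$. Put $g^\delta=P^*r$, and let $w^\delta$ solve $r+Pw=w+g^\delta$, $P^*w=0$. Some stationary policy $\lambda$ maximizes $(g_i^\delta,w_i^\delta)$ lexicographically for all $i$ at once. It is called *$(g,w)$-optimal*, and its vectors are written $g^*,w^*$. The theorem of [4] says in particular that $\lambda$ is optimal for Cesàro means.

Lippman [8] showed that Cesàro and Abel means select the same policies. Denardo and Rothblum [5] gave conditions on the model under which no averaging is needed. Schweitzer and Federgruen [13] described the asymptotic periodicity of the maximal finite-horizon returns, where a different policy is allowed for each horizon. Jonsson [7] asked which preferences admit optimal policies and obtained sufficient axioms.

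The closest other work averages single returns rather than their sums. Renault [11] proved, for finite problems among others, that the values converge when the total variation of the weights vanishes. Neyman [10] found a stationary policy optimal for a large class of finitely additive weights. Flesch, Predtetchinski, Sudderth and Venel [6] constructed finitely additive weights with no optimal policy, and others with only nonstationary ones. These papers supply sufficient conditions and counterexamples. We know of no earlier necessary and sufficient condition on the method.

Write $|\cdot|$ for the $\ell^1$ norm. For integers $1\le\rho\le m$, the *grid* $(m,\rho)$ consists of the blocks of epochs $[\rho+km,\ \rho+(k+1)m)$, $k\ge0$. Let $a_n^k\in\mathbb R^m_+$ list the masses that $a_n$ puts on block $k$. We shall use four conditions.

**(I)** There are probability distributions $q_1,q_2,\dots$, whose finite supports follow one another with gaps tending to infinity, and numbers $\alpha_{nk}\ge0$, such that $|a_n-\sum_k\alpha_{nk}q_k|\to0$.

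**(II)** For every grid and every continuous function $h$ on $\mathbb R^m_+$ that is positively homogeneous of degree one, $\sum_k h(a_n^k)$ converges as $n\to\infty$.

**(S)** $\sum_t|a_n(t+1)-a_n(t)|\to0$.

**(P)** There are a periodic sequence $\omega\ge0$ and a method $(\bar a_n)$ satisfying (S) such that $\sum_t|a_n(t)-\omega(t)\bar a_n(t)|\to0$.

Condition (I) keeps different $a_n$ from making conflicting demands on the same stretch of time. Condition (II) says that the conditional law of the horizon within its block has a limiting distribution. Condition (S) is the strong regularity of Lorentz [9], and is also the condition used in [11].

**THEOREM 1.** *Let $A$ be a method.*

(a) *Every model has an $A$-optimal policy if and only if* (I) *and* (II) *hold. In that case each model has a Markov $A$-optimal policy, and has a vector $w^A$ such that a policy $\Pi$ is $A$-optimal exactly when*

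$$\sum_t a_n(t)\,[V(t,\Pi)-tg^*]\ \to\ w^A. \tag{2}$$

*If* (I) *or* (II) *fails, some deterministic model with rational returns has no $A$-optimal policy.*

(b) *Every model has an $A$-optimal policy with finite memory if and only if* (P) *holds. The policy may then be taken periodic.*

(c) *Every model has a stationary $A$-optimal policy if and only if* (S) *holds. In that case $w^A=w^*$, and every $(g,w)$-optimal policy is $A$-optimal. One fixed three-state model has no stationary $A$-optimal policy, even a randomized one, whenever* (S) *fails.*

Sufficiency in (c) is a modest extension of [4]. The substance of the theorem is in (a), (b) and the converse in (c).

**COROLLARY 1.** *Let $a_n$ be the unit mass at $t_n$, where $t_1<t_2<\cdots$. Every model has an $A$-optimal policy if and only if $t_n$ is eventually constant modulo each positive integer. If $t_{n+1}-t_n\to\infty$, then every model with at most $N$ states has one if and only if $t_n$ is eventually constant modulo $\operatorname{lcm}(1,\dots,N)$.*

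Thus the horizons $n!$ always admit an optimal policy, with no averaging at all, while the horizons $2^n$ do not.

**COROLLARY 2.** *Let $a_n$ be uniform on the first $n$ elements of an infinite set of epochs. Every model has an $A$-optimal policy if and only if* (II) *holds. This is so for the primes, the squares and the powers of $2$. For each of these three sets, some model has no $A$-optimal policy with finite memory.*

Call $A$ *translative* if, for bounded sequences $(x_t)$, convergence of $\sum_t a_n(t)x_t$ implies convergence of $\sum_t a_n(t)x_{t+1}$ to the same limit. For such methods the three classes coincide.

**COROLLARY 3.** *If $A$ is translative and every model has an $A$-optimal policy, then every model has a stationary one.*

## 2. The proof

Lemmas 1–4 construct optimal policies, and Lemmas 5–9 give the converses. Lemma 1 and the truncation in Lemma 2 follow Lemmas 2, 3 and 5 of [4]. The decomposition into components, and the choice among them by an auxiliary problem, are familiar from average-return theory [1], [3], [12].

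Fix a model and a $(g,w)$-optimal policy $\lambda$. Put $f=-w^*$, let $\|f\|$ be its maximum norm, and write $J_n(\Pi)$ for the left side of (2). Define

$$\gamma(i,d)=g_i^*-\sum_jp(j:i,d)g_j^*,\qquad c(i,d)=g_i^*+w_i^*-r(i,d)-\sum_jp(j:i,d)w_j^*.$$

The optimality equations (see [4], equation (3) and Lemma 1) state that

$$\gamma\ge0;\qquad c\ge0\ \text{ wherever }\gamma=0;\qquad \gamma=c=0\ \text{ at the decisions of }\lambda. \tag{3}$$

Let $\gamma_t,c_t$ be the values incurred at epoch $t$. A policy is *frugal* at initial state $i$ if every $\gamma_t$ vanishes almost surely and $E\sum_tc_t<\infty$.

**LEMMA 1.** *If $\Delta$ is frugal at $i$, then*

$$J_n(\Delta)_i=w_i^*-E\sum_tc_t+\sum_ta_n(t)Ef(X_t)+o(1). \tag{4}$$

*Otherwise $J_n(\Delta)_i\to-\infty$.*

PROOF. Summing the definitions along the process gives

$$V(t,\Delta)_i-tg_i^*=w_i^*+Ef(X_t)-\sum_{s<t}E[c_s+(t-1-s)\gamma_s].$$

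By (3), $c\ge-\kappa\gamma$ for some $\kappa\ge0$. The last sum is therefore at least $\sum_{s<t}(t-1-s-\kappa)E\gamma_s$. The negative terms here have bounded total, so the sum tends to infinity if some $E\gamma_s>0$. If every $E\gamma_s$ vanishes, the last sum in the display increases to $E\sum_sc_s$. Now average with $a_n$. □

Call $(i,d)$ *free* if $\gamma(i,d)=c(i,d)=0$. Consider the nonempty sets of free pairs whose transitions stay within their own set of states and make it strongly connected. The union of two such sets with a common state is another. The maximal ones, which we call *components*, therefore have disjoint sets of states. Their pairs, and the policies that use only their pairs, are called *internal*.

Under any policy, the pairs used infinitely often almost surely form a closed and strongly connected set, by the conditional Borel–Cantelli lemma. Hence a frugal policy almost surely uses only internal pairs from some epoch on. In particular, $\lambda$ reaches a component.

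Choosing uniformly among internal decisions makes each component an irreducible chain. A *channel* is a sequence $C=(C_0,C_1,\dots)$ of cyclic classes of one such chain, each followed by its successor. There are finitely many channels, and internal decisions lead from $C_t$ into $C_{t+1}$. Given an epoch $t$ and a state $x$ of a component, exactly one channel has $x\in C_t$.

Fix a large common multiple $L$ of the periods. Then for some $\eta\in(0,1)$ the uniform choice leads from any state of $C_t$ to any state of $C_{t+L}=C_t$ in $L$ steps with probability at least $\eta$.

**LEMMA 2.** *Suppose there are numbers $U_C$ and an internal Markov policy $\Gamma$ with the following property. For every channel $C$, epoch $s$ and $x\in C_s$, each internal policy started in $x$ at epoch $s$ satisfies*

$$\limsup_n\sum_{t\ge s}a_n(t)Ef(X_t)\le U_C, \tag{5}$$

*and under $\Gamma$ the sum converges to $U_C$. Then there are a vector $w^A$ and a Markov policy $\Pi$, periodic if $\Gamma$ is, such that*

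$$\limsup_nJ_n(\Delta)\le w^A=\lim_nJ_n(\Pi)\quad\text{for every }\Delta.$$

PROOF. Form an auxiliary model whose states are $(i,\ t\bmod L)$ and an absorbing state with zero return. Decisions with $\gamma=0$ keep their transitions and now earn $-c$. The other decisions are deleted. When $i\in C_t$, the controller may also stop, which earns $U_C+B$ and leads to absorption. The constant $B$ is chosen to make all stopping returns positive.

By [2], some stationary policy $\sigma$ of this model is optimal for all discount factors near $1$. Apply monotone convergence separately to the costs and to the stopping return. This shows that $\sigma$ maximizes the expected total return among all policies. Denote the maximum by $z(i,t)+B$.

This maximum is positive, since one can follow $\lambda$ to a component and stop. So $\sigma$ has no closed class other than the absorbing state, and it stops in finite expected time. Also, $z$ is constant on the states $(x,\ t\bmod L)$, $x\in C_t$, of any one channel, because each of them can be reached from any other almost surely at no cost.

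Call $C$ *terminal* if $\sigma$ stops somewhere in it. Then $z=U_C$ throughout $C$. Consequently, following $\sigma$ and stopping at the first visit to a terminal channel also attains the maximum. Let $\Pi$ use $\Gamma$ when $X_t\in C_t$ for a terminal channel $C$, and $\sigma$ otherwise. This policy is Markov and frugal, and it is periodic if $\Gamma$ is. Condition on the epoch and state of entry into a terminal channel. Bounded convergence and (4) give

$$J_n(\Pi)_i\to w_i^*+z(i,0)=:w_i^A.$$

For the upper bound, Lemma 1 lets us assume that $\Delta$ is frugal at $i$. Let $\epsilon_T$ be the probability that it uses a non-internal pair at some epoch $t\ge T$. Then $\epsilon_T\to0$. Let $\Delta'$ agree with $\Delta$ until the first such pair is called for. Beginning at that epoch, let it use $\lambda$ outside the components and $\Gamma$ inside them. The values of $Ef(X_t)$ under the two policies differ by at most $2\|f\|\epsilon_T$.

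Under $\Delta'$, let $S$ be the first epoch $\ge T$ spent in a component, and let $C$ be the channel occupied then. The policy is internal from $S$ on. Conditioning on the history up to $S$, we get from (5) and Fatou's lemma

$$\limsup_n\sum_ta_n(t)E^{\Delta'}f(X_t)\le E^{\Delta'}U_C.$$

No cost is incurred between $T$ and $S$, and stopping at $S$ is allowed in the auxiliary model. Hence $E^{\Delta'}U_C\le z(i,0)+E^\Delta\sum_tc_t$. By (4), $\limsup_nJ_n(\Delta)_i\le w_i^A+2\|f\|\epsilon_T$. Let $T\to\infty$. □

For a summable sequence $b\ge0$, let $W_s(x,b)$ be the supremum of $\sum_{t\ge s}b(t)Ef(X_t)$ over internal policies started in $x$ at epoch $s$. Put

$$U_C(b)=\max_{x\in C_0}W_0(x,b),\qquad \varepsilon(\ell)=2\|f\|(1-\eta)^{\lfloor\ell/L\rfloor}.$$

As functions of $b$, both $W_s$ and $U_C$ are positively homogeneous, subadditive, and Lipschitz with constant $\|f\|$.

**LEMMA 3.** (a) *If $b$ vanishes before epoch $s+\ell$, then $|W_s(x,b)-U_C(b)|\le\varepsilon(\ell)|b|$ for all $x\in C_s$.*

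(b) *Let $s_k$ be increasing epochs, let $b_k\ge0$ be carried by $[s_k+\ell_k,\ s_{k+1})$, and let $\sum_k|b_k|<\infty$. Then*

$$0\le\sum_kU_C(b_k)-U_C\Big(\sum_kb_k\Big)\le\sum_k\varepsilon(\ell_k)|b_k|.$$

PROOF. Let $m_t$ and $M_t$ be the least and greatest values of $W_t(\cdot,b)$ on $C_t$. For $t<s+\ell$, each of these values is a maximum of averages of $W_{t+1}(\cdot,b)$ over $C_{t+1}$. So $[m_t,M_t]\subset[m_{t+1},M_{t+1}]$. When $t+L\le s+\ell$, choosing uniformly for $L$ steps gives

$$m_t\ge\eta M_{t+L}+(1-\eta)m_{t+L}.$$

Hence $M_s-m_s\le\varepsilon(\ell)|b|$. Since $U_C(b)=M_0\in[m_s,M_s]$, (a) follows.

The first inequality in (b) is subadditivity. For the second, use an optimal policy for $b_k$ during $[s_k,s_{k+1})$ and apply (a) at each $s_k$. □

We need one observation about (II). Taking a coordinate for $h$ shows that the $a_n$-mass of each residue class converges. By averaging over $\rho$, for any $\ell<m$ we can find a grid $(m,\rho)$ with

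$$\lim_n\ a_n\Big(\bigcup_{k\ge0}\,[\rho+km,\ \rho+km+\ell)\Big)\le \ell/m. \tag{6}$$

**LEMMA 4.** (a) *If* (I) *holds and $U_C(a_n)$ converges for each channel, then the hypothesis of Lemma 2 holds.*

(b) *If* (II) *holds, then $U_C(a_n)$ converges for each channel.*

(c) *If* (P) *holds, then the hypothesis of Lemma 2 holds with a periodic $\Gamma$, and with numbers $U_C$ that depend on the method only through $\omega$.*

PROOF. (a) Put $s_1=0$ and $s_{k+1}=1+\max\operatorname{supp}q_k$. Then $\ell_k=\min\operatorname{supp}q_k-s_k$ tends to infinity. During $[s_k,s_{k+1})$ let $\Gamma$ use the maximizing decisions of the backward induction for $W_t(\cdot,q_k)$.

Condition (I) implies that $\sum_k\alpha_{nk}\to1$ and that $\alpha_{nk}\to0$ for each $k$. Thus $\sum_k\alpha_{nk}\varepsilon(\ell_k)\to0$, and Lemma 3(b) gives

$$\sum_k\alpha_{nk}U_C(q_k)=U_C(a_n)+o(1).$$

Start in $C_s$ at epoch $s$, and let $s_k\ge s$. By Lemma 3(a), $\sum_tq_k(t)Ef(X_t)$ is at most $U_C(q_k)+\varepsilon(\ell_k)$ under any internal policy, and at least $U_C(q_k)-\varepsilon(\ell_k)$ under $\Gamma$. Multiply by $\alpha_{nk}$ and sum. The finitely many $k$ with $s_k<s$ contribute $o(1)$. The hypothesis follows, with $U_C=\lim_nU_C(a_n)$.

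(b) Choose $\ell$, a multiple $m>\ell$ of $L$, and a grid satisfying (6). Let $b_{nk}$ be the restriction of $a_n$ to the last $m-\ell$ epochs of block $k$. Fix $x\in C_\rho$. The model is time-homogeneous and $C_{\rho+km}=C_\rho$, so $W_{\rho+km}(x,b_{nk})=h(a_n^k)$ for one continuous, positively homogeneous $h$. Lemma 3 gives

$$\limsup_n\Big|U_C(a_n)-\sum_kh(a_n^k)\Big|\le\|f\|\,\ell/m+2\varepsilon(\ell).$$

The sum converges by (II), and the bound can be made arbitrarily small. Hence $U_C(a_n)$ is a Cauchy sequence.

(c) Take $L$ to be a multiple of the period of $\omega$. Consider the model with states $(x,\ t\bmod L)$, $x\in C_t$, internal decisions, and returns $\omega(t)f(x)$. Its states communicate, so its optimal gain is a constant $U_C$. By (3), applied to this model, there is a function $y$ such that every internal policy satisfies

$$\omega(t)Ef(X_t)\le U_C+e_t-e_{t+1},\qquad e_t=Ey(X_t,\ t\bmod L).$$

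Equality holds for a rule depending only on $(X_t,\ t\bmod L)$. These rules, one for each channel, define $\Gamma$. Multiply by $\bar a_n(t)$ and sum over $t\ge s$. The terms in $e_t$ contribute $o(1)$, by summation by parts and (S). Now use (P). □

We turn to the converses. Given transition probabilities and a real *label* $\phi(i)$ for each state, define returns by $r(i,d)=\sum_jp(j:i,d)\phi(j)-\phi(i)$. In such a *labelled model*,

$$V(t,\Delta)_i=E\phi(X_t)-\phi(i).$$

For a finite nonempty $K\subset\mathbb R^m$, write $h_K(z)=\max_{v\in K}z\cdot v$. The next lemma is the classical gliding-hump argument of summability theory.

**LEMMA 5.** *Let $y_k\in\operatorname{conv}K$. Let $z_{nk}\in\mathbb R^m$ satisfy $\sum_k|z_{nk}|<\infty$ for each $n$ and $z_{nk}\to0$ for each $k$. Suppose $\liminf_n\sum_kz_{nk}\cdot(y_k-v_k)\ge0$ for every sequence $(v_k)$ in $K$. Then*

$$\sum_k\,[h_K(z_{nk})-z_{nk}\cdot y_k]\to0.$$

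PROOF. The displayed sum is nonnegative. Suppose it exceeds some $\epsilon>0$ for infinitely many $n$. Choose alternately increasing integers $k_j$, and increasing $n_j$ among those $n$, so that $\sum_{k\notin[k_j,k_{j+1})}|z_{n_jk}|\to0$. For $k\in[k_j,k_{j+1})$ let $v_k$ maximize $z_{n_jk}\cdot v$. Then $\sum_kz_{n_jk}\cdot(y_k-v_k)\le-\epsilon+o(1)$, contrary to the hypothesis. □

**LEMMA 6.** *Assume* (II). *Suppose that for every grid and every $\epsilon>0$ there are vectors $y_k\in\mathbb R^m_+$ and numbers $\alpha_{nk}\ge0$ with*

$$\limsup_n\sum_k|a_n^k-\alpha_{nk}y_k|\le\epsilon. \tag{7}$$

*Then* (I) *holds.*

PROOF. For each $j\ge1$ take $m\ge j2^{j+2}$, a grid satisfying (6) with $\ell=j$, and vectors satisfying (7) with $\epsilon=2^{-j-2}$. Replace the first $j$ coordinates of each $y_k$ by zero and regard the result as a measure on block $k$. Call this family of measures $F_j$. There is an $n_j$ such that, for $n\ge n_j$, $a_n$ is within $2^{-j}$ of a nonnegative combination of $F_j$.

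Choose $T_1<T_2<\cdots$ so that $T_j$ begins a block of the $j$th grid and $a_n([T_j,\infty))\le2^{-j}$ for $n<n_j$. Restrict the members of $F_j$ to $[T_j,T_{j+1})$, discard those that vanish, and normalize the rest. List the results for all $j$, in order of time, as $q_1,q_2,\dots$. Each $j$ contributes finitely many, and each of these is preceded by a gap of at least $j$ epochs.

For every $n$ and $j$, the restriction of $a_n$ to $[T_j,T_{j+1})$ is within

$$\min\{2^{-j},\ a_n([T_j,T_{j+1}))\}$$

of a nonnegative combination of the $q_k$ contributed by $j$. Indeed, the zero combination gives the second bound, and gives the first as well if $n<n_j$. If $n\ge n_j$, the first bound comes from restricting the combination found above. The sum of these errors over $j$ tends to zero by dominated convergence, and $a_n([0,T_1))\to0$. In particular the list is infinite, and (I) holds. □

**LEMMA 7.** *If every deterministic labelled model with rational labels has an $A$-optimal policy, then* (I) *and* (II) *hold.*

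PROOF. Fix a grid and a finite nonempty $K\subset\mathbb Q^m$. We use a generalization of the even-or-odd model of [6]. It has an initial path of $\rho$ states labelled $0$ and, for each $v\in K$, a path of $m$ states labelled by the coordinates of $v$. From the end of any path the controller may move to the start of the path of any $v\in K$.

Start at the beginning of the initial path. For each policy the values of $V(t)$ on block $k$ form a vector in $\operatorname{conv}K$, and every sequence of vectors from $K$ can be realized. Let $y_k$ be the vectors of an $A$-optimal policy. Lemma 5 gives

$$\sum_ka_n^k\cdot y_k=G_n+o(1),\qquad G_n=\sum_kh_K(a_n^k). \tag{8}$$

Suppose that $\liminf G_n<u<\limsup G_n$ for a rational $u$. Add to the initial state an exit to an absorbing state labelled $u$. A policy that exits with probability $\mu$ has

$$\sum_ta_n(t)V(t)\le\mu u+(1-\mu)G_n+o(1).$$

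If it is $A$-optimal, comparison with the sure exit forces $\mu=1$. Comparison with the policy in (8) then contradicts (1). So $G_n$ converges.

The functions $h_K-h_{K'}$, with $K,K'$ rational, are closed under sums, rational multiples and maxima. On the unit simplex they include the constant $1$ and the coordinates. They are therefore dense in the continuous functions on the simplex, by the lattice form of the Stone–Weierstrass theorem. Since $\sum_k|a_n^k|\le1$, condition (II) follows.

Next let $\delta>0$. Choose a rational $K$ in the nonnegative part of the Euclidean unit ball, with $h_K(z)\ge(1-\delta)\|z\|_2$ for all $z\ge0$. Put $\alpha_{nk}=\|a_n^k\|_2$, so that $\sum_k\alpha_{nk}\le1$. By (8),

$$\sum_k(\alpha_{nk}-a_n^k\cdot y_k)\le\delta+o(1).$$

Since $\|y_k\|_2\le1$, we also have

$$\|a_n^k-\alpha_{nk}y_k\|_2^2\le2\alpha_{nk}(\alpha_{nk}-a_n^k\cdot y_k).$$

The Cauchy–Schwarz inequality now gives (7) with $\epsilon=\sqrt{2m\delta}$. Apply Lemma 6. □

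The remaining converses use a family of labelled models $M(\beta,\theta)$, with $0<\beta,\theta<1$. The states $0,1,2$ have labels $0,\ 1-\theta,\ -\theta$, and the decisions are $0$ and $1$. With probability $1-\beta$ the next state equals the decision. With probability $\beta$ the next state is $0$ if the present state is $0$, and is $2$ otherwise.

Fix a policy and an initial state. For $t\ge1$ let $x_t$ be the probability of decision $1$ at epoch $t-1$, and for $t\ge0$ let $u_t=\Pr(X_t\ne0)$. Then, for $t\ge1$,

$$\Pr(X_t=1)=(1-\beta)x_t,\qquad u_t=(1-\beta)x_t+\beta u_{t-1},\qquad E\phi(X_t)=(1-\beta)x_t-\theta u_t.$$

Put $b_n(s)=\sum_{j\ge0}\beta^ja_n(s+j)$. Thus $a_n\le b_n$, $|b_n|\le1/(1-\beta)$, and $b_n(s)\to0$ for each $s$. Solving for $u_t$ gives

$$\sum_ta_n(t)E\phi(X_t)=(1-\beta)\sum_{s\ge1}x_s[a_n(s)-\theta b_n(s)]+o(1). \tag{9}$$

Every sequence $(x_s)$ of zeros and ones can be realized. By Lemma 5 with $K=\{0,1\}$, an $A$-optimal policy therefore satisfies

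$$\sum_{s\ge1}\Big\{(1-x_s)[a_n(s)-\theta b_n(s)]^++x_s[\theta b_n(s)-a_n(s)]^+\Big\}\to0. \tag{10}$$

**LEMMA 8.** *Let $\beta=\theta=\frac12$, and put $H_n=\frac14\sum_{s\ge1}[b_n(s)-b_n(s+1)]^+$.*

(a) *Every policy has $E\phi(X_t)=\frac12(u_t-u_{t-1})$ for $t\ge1$. Every $A$-optimal policy has $\sum_ta_n(t)E\phi(X_t)=H_n+o(1)$ from each initial state.*

(b) *If $H_n\to0$, then* (S) *holds.*

(c) *If some stationary policy, possibly randomized, is $A$-optimal, then* (S) *holds.*

PROOF. We have $a_n(s)=b_n(s)-\frac12b_n(s+1)$. Part (a) follows from this, the recursion for $u_t$, (9) and (10).

For (b), note that $\sum_{s\ge1}[b_n(s)-b_n(s+1)]=b_n(1)\to0$. So $H_n\to0$ makes the total variation of $b_n$ tend to zero, and with it that of $a_n$.

For (c), let $P$ be the transition matrix. By (a), $P^*\phi=0$ and $\sum_ta_n(t)P^t\phi-H_n\mathbf 1\to0$. Multiplying by $P^*$ gives $H_n\to0$. □

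**LEMMA 9.** *Assume* (II). *If every $M(\beta,\theta)$ has an $A$-optimal policy with finite memory, then* (P) *holds.*

PROOF. By a *class* of modulus $m$ we mean a set $R=\{\rho+km:k\ge0\}$ with $1\le\rho\le m$. We first fix $\beta$ and find a class on which $a_n$ and $b_n$ are asymptotically proportional. For a class $R$, let

$$\theta^-(R)=\max\Big\{\theta\in[0,1]:\sum_{s\in R}[\theta b_n(s)-a_n(s)]^+\to0\Big\},$$

$$\theta^+(R)=\min\Big\{\theta\in[0,1]:\sum_{s\in R}[a_n(s)-\theta b_n(s)]^+\to0\Big\}.$$

These exist because $0\le a_n\le b_n$ and $|b_n|$ is bounded. Since $\liminf b_n(R)\ge\beta^m>0$, we have $\theta^-(R)\le\theta^+(R)$. If $R$ is split into finitely many classes, then $\theta^-(R)$ is the least of their values of $\theta^-$, and $\theta^+(R)$ is the greatest of their values of $\theta^+$.

Under a finite-memory policy, $x_s=\Pr(X_s=1)/(1-\beta)$ is a periodic sequence plus a term tending to zero. That term may be dropped from (10). Let $m(\theta)$ be the period obtained from an $A$-optimal policy for $M(\beta,\theta)$ started in state $0$. On a class $R$ whose modulus is divisible by $m(\theta)$, the periodic sequence is constant. By (10), $\theta\le\theta^-(R)$ if the constant is positive, and $\theta\ge\theta^+(R)$ if it is less than $1$. Thus

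$$\theta\notin(\theta^-(R),\theta^+(R))\quad\text{whenever } m(\theta)\text{ divides the modulus of }R. \tag{11}$$

We claim that some class has $0<\theta^-=\theta^+$. Suppose not. The class $R_0=\{1,2,\dots\}$ has $\theta^+\ge1-\beta>0$, and hence $\theta^-<\theta^+$.

Given $R_j$ with $\theta^-<\theta^+$, choose $\theta$ strictly between these numbers. Split $R_j$ into classes with modulus divisible by $m(\theta)$ and by $(j+1)!$. One piece $R'$ has $\theta^+(R')=\theta^+(R_j)$, and so $\theta^-(R')\ge\theta>0$ by (11). By supposition, $\theta^-(R')<\theta^+(R')$. Choose $\theta'$ strictly between these, and split $R'$ with a modulus divisible by $m(\theta')$. One piece $R_{j+1}$ has $\theta^-(R_{j+1})=\theta^-(R')$, and so $\theta^+(R_{j+1})\le\theta'$. Using the supposition once more,

$$\theta^-(R_j)<\theta^-(R_{j+1})<\theta^+(R_{j+1})<\theta^+(R_j).$$

Some $\theta$ therefore lies in all the open intervals $(\theta^-(R_j),\theta^+(R_j))$. This contradicts (11) for large $j$, and the claim is proved.

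So for each $\beta$ there are a class $R$ and a number $\theta>0$ with

$$\sum_{s\in R}|a_n(s)-\theta b_n(s)|\to0. \tag{12}$$

In particular $\liminf a_n(R)>0$. There are only countably many classes, so one class $R$, of modulus $m$ say, serves for uncountably many $\beta$.

For large $n$ define an operator on $\ell^1(R)$ by

$$Q_nv=v-\frac{\sum_{s\in R}v(s)}{a_n(R)}\,a_n|_R.$$

It has norm at most $2$ and annihilates $a_n|_R$. Let $e_{nj}$ be the image under $Q_n$ of $s\mapsto a_n(s+j)$. Then $|e_{nj}|\le2$, and (12) shows that

$$\sum_{j\ge0}\beta^je_{nj}=Q_n(b_n|_R)\to0$$

for uncountably many $\beta\in(0,1)$.

Fix $j$, and choose linear functionals $\chi_n$ of norm one with $\chi_n(e_{nj})=|e_{nj}|$. The power series $\sum_l\chi_n(e_{nl})\zeta^l$ are uniformly bounded on compact subsets of the unit disc. They tend to zero on a set with an accumulation point inside the disc. By Vitali's theorem they tend to zero locally uniformly, and so does each coefficient. Hence $|e_{nj}|\to0$; that is,

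$$\sum_{s\in R}\Big|a_n(s+j)-\frac{a_n(R+j)}{a_n(R)}\,a_n(s)\Big|\to0\qquad(j=0,1,2,\dots). \tag{13}$$

For large $n$ put $\bar a_n(s+j)=a_n(s)/(m\,a_n(R))$ for $s\in R$ and $0\le j<m$, and let $\bar a_n$ vanish before $\min R$. For the finitely many other $n$ put $\bar a_n=a_n$. This defines a method. It satisfies (S), by (13) with $j=m$ and the fact that $a_n(R)-a_n(R+m)\to0$.

Let $\omega(t)$ be $m$ times the limiting $a_n$-mass of the residue class of $t$ modulo $m$, which exists by (II). Then (13) for $0\le j<m$ gives (P). □

PROOF OF THEOREM 1. If (I) and (II) hold, Lemmas 4(a), 4(b) and 2 give a Markov policy $\Pi$ with $\limsup J_n(\Delta)\le w^A=\lim J_n(\Pi)$ for all $\Delta$. Every policy satisfying (2) is then $A$-optimal. Comparison with $\Pi$ shows that every $A$-optimal policy satisfies (2). Lemma 7 supplies the rest of (a).

Sufficiency in (b) follows from Lemmas 4(c) and 2. Necessity follows from Lemmas 7 and 9.

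Necessity in (c) is Lemma 8(c). Suppose now that (S) holds, so that (P) holds with $\omega=1$. By Lemma 4(c) and the construction in Lemma 2, $w^A$ is the same for all methods satisfying (S). For Cesàro means it equals $w^*$, by Theorem 1 of [4]. Let $P$ be the transition matrix of a $(g,w)$-optimal policy $\lambda$. Since $P^*w^*=0$, we can write $w^*=(I-P)y$. Summation by parts then gives

$$J_n(\lambda)=w^*-\sum_ta_n(t)(P^t-P^{t+1})y\ \to\ w^*.$$

So $\lambda$ is $A$-optimal. □

PROOF OF COROLLARY 1. The $m$-state example of Section 1 proves both necessity statements.

Suppose that $t_{n+1}-t_n\to\infty$ and that $t_n$ is eventually constant modulo $\operatorname{lcm}(1,\dots,N)$. Then (I) holds with $q_k=a_k$. In a model with at most $N$ states, every channel has period at most $N$. For fixed $\ell$, the set $C_{t_n-\ell}$ is therefore eventually independent of $n$, and so is $W_{t_n-\ell}(x,a_n)$ for $x$ in that set. By Lemma 3(a), the upper and lower limits of $U_C(a_n)$ differ by at most $2\varepsilon(\ell)$. Since $\ell$ is arbitrary, Lemmas 4(a) and 2 apply.

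Finally, if $t_n$ is eventually constant modulo each integer, the positive gaps $t_{n+1}-t_n$ are eventually divisible by each integer. They tend to infinity, and the preceding argument applies for every $N$. □

PROOF OF COROLLARY 2. Let $y_k$ be the indicator of the set on block $k$. Put $\alpha_{nk}=1/n$ for the blocks that end before its $n$th element, and $\alpha_{nk}=0$ for the others. The sum in (7) is at most $m/n$. By Lemma 6, (II) implies (I), and the first assertion follows from Theorem 1(a).

For each of the three sets named, and each $m$, the proportion of its first $n$ elements that lie within distance $m$ of another element tends to zero. The proportion in each residue class modulo $m$ also converges. These facts are elementary for squares and powers of $2$. For primes they follow from Brun's sieve and the prime number theorem for arithmetic progressions.

Together the two facts give (II), because all but $o(1)$ of the mass lies in blocks containing a single element. The first fact also gives $\sum_t|a_n(t+m)-a_n(t)|\to2$ for every $m\ge1$. This excludes (P), and Theorem 1(b) applies. □

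PROOF OF COROLLARY 3. Take an $A$-optimal policy in $M(\frac12,\frac12)$, where $g^*=0$. By (2) and Lemma 8(a), $\sum_ta_n(t)E\phi(X_t)$ and $H_n$ have a common limit $H\ge0$. By translativity, $\sum_ta_n(t)E\phi(X_{t+j})\to H$ for every $j\ge1$. But

$$\sum_{j=1}^mE\phi(X_{t+j})=\tfrac12(u_{t+m}-u_t)\le\tfrac12 .$$

So $mH\le\frac12$ for all $m$, and $H=0$. Apply Lemma 8(b) and Theorem 1(c). □

We end by noting that neither condition in Theorem 1(a) can be omitted. The unit masses at $2^n$ satisfy (I), but they violate (II) with $m=3$. In the other direction, interleave the uniform distributions on $\{n!,\ 2\cdot n!+1\}$ with those on $\{n!+1,\ 2\cdot n!\}$, for $n\ge2$. Each eventually has two distant atoms, congruent to $0$ and $1$ modulo any given $m$, so (II) holds. If (I) held, at most one $q_k$ would charge $\{n!,\,n!+1\}$ for large $n$. Multiples of its restriction to that pair would then have to approach both $(\frac12,0)$ and $(0,\frac12)$, which is impossible.
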